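# Constraint qualifications for merged DC inequalities: the exact patterns in each dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harada and Kuroiwa proved a Lagrange-type duality theorem for each way of merging a subset of $m$ DC constraints into their maximum, and showed that two of the resulting constraint qualifications are incomparable. We allow an arbitrary partition of the constraints and determine, for real-valued data on $\mathbb R^n$, exactly which families of partitions can fail the qualification. The only restriction is a Helly-type condition involving $n$ blocks. Hence the $2^m-m$ subset qualifications are logically independent already on the line, while the partition qualifications are independent if and only if $m\le 2n+1$. Deciding whether some subset is qualified is NP-hard for piecewise quadratic data on the line. We also determine the possible patterns of subsets when the subtracted functions are differentiable. If, in addition, the other functions are finite maxima of analytic convex functions, then merging never repairs a failed qualification.

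**MSC:** 90C26; 90C46; 52A35

**Keywords:** DC programming; Lagrange-type duality; Farkas-Minkowski property; Helly's theorem

## 1 Introduction

A consistent system of convex inequalities gives strong Lagrange duality for all real-valued convex objectives precisely when it has the Farkas-Minkowski property (FM); see [1]. This fact can be applied to the DC program

$$
\text{minimize } f_0(x)-g_0(x)\quad\text{subject to } f_i(x)-g_i(x)\le 0,\quad i=1,\dots,m, \tag{P}
$$

where all $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex, by replacing each $g_i$ with its affine minorants. Martínez-Legaz and Volle [2] obtained a duality theorem in this way under Slater conditions, and Harada and Kuroiwa [3] did so under FM.

In [4], Harada and Kuroiwa found that the qualification changes when the constraints indexed by a set $I$ are merged into the equivalent DC inequality

$$
\max_{i\in I}\Big\{f_i+\sum_{j\in I\setminus\{i\}}g_j\Big\}-\sum_{j\in I}g_j\le 0. \tag{1}
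$$

They proved a duality theorem for each $I$. Two examples with $m=2$ showed that the assumptions for no merging and for complete merging are incomparable. Murakami, Sumida and Kuroiwa later treated extended real-valued data and other qualifications [5, 6]. To our knowledge, the relations among the assumptions of [4] have not been determined beyond those two examples.

The aim of this paper is to find how much merging can achieve. We apply (1) to every block of a partition of the constraints and characterize, for all $m$ and $n$, the families of partitions on which the qualification can fail. The restriction comes from the classical use of Helly's theorem to reduce a convex program to $n$ constraints; see Levin [7]. The main work is a construction showing that there is no other restriction. We then show how differentiability and analyticity limit the method. There we use the known device of treating separately the constraints that vanish on the whole feasible set; compare Rockafellar [8] and Wolkowicz [9].

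Section 2 fixes notation and recalls the facts we need. Section 3 contains the results, their proofs and three examples. Section 4 is a summary, and the lemmas are proved in the Appendix.

## 2 Notations and preliminaries

All convex functions are real-valued on $\mathbb R^n$. We follow [10] for the conjugate $f^*$, the subdifferential $\partial f$, the directional derivative $f'(x;d)$, and the symbols epi, cl, ri, co and cone. We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$ and $e=(1,0,\dots,0)$. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$.

Let $\{\varphi_i\le0,\ i\in[m]\}$ be a convex system with solution set $C\ne\emptyset$. It has *FM* if

$$
\operatorname{cone}\operatorname{co}\bigcup_{i=1}^m\operatorname{epi}\varphi_i^*+\{0\}\times[0,+\infty) \tag{2}
$$

is closed. We call an affine function $\alpha$ a *consequence* of the system if $\alpha\le0$ on $C$. We call it *certified* if $\alpha\le\sum_i\lambda_i\varphi_i$ on $\mathbb R^n$ for some $\lambda_i\ge0$. The function $\langle a,\cdot\rangle-b$ is certified exactly when $(a,b)$ lies in (2), and it is a consequence exactly when $(a,b)$ lies in the closure of (2); see [11]. This gives the following standard criterion.

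**Theorem 1** (see [1, 11]) *A consistent finite convex system has FM if and only if every consequence is certified. In particular, it has FM if all $\varphi_i$ are polyhedral, or if it has a Slater point, that is, a point where all $\varphi_i$ are negative.*

We shall detect failure of FM by the following condition, under which $x_1-2$ is an uncertified consequence:

$$
C\subseteq\{x_1\le2\}\quad\text{and}\quad \max_i\varphi_i((2+\varepsilon)e)=O(\varepsilon^2)\ \text{ as }\varepsilon\downarrow0. \tag{3}
$$

The next statement is Slater's multiplier theorem followed by the sum rule for conjugates.

**Theorem 2** (see [10, Theorems 21.1 and 16.4]) *Let $C_1,\dots,C_q$ be convex sets whose relative interiors have a common point, and put $D=\bigcap_aC_a$. Let $p_l$ be finitely many convex functions, all negative at one point of $D$. If $\alpha$ is affine and $\alpha\le0$ on $\{x\in D\mid p_l(x)\le0\ \forall l\}$, then*

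$$
\alpha\le\sum_l\mu_lp_l+\sum_{a=1}^q\alpha_a\quad\text{on }\mathbb R^n
$$

*for some $\mu_l\ge0$ and some affine functions $\alpha_a$ with $\alpha_a\le0$ on $C_a$.*

We also use Helly's theorem [10, Theorem 21.6]: if finitely many convex subsets of $\mathbb R^n$ have empty intersection, then so does a subfamily with at most $n+1$ members.

The set of partitions of $[m]$ is $\Pi_m$, and $\pi(i)$ is the block of $\pi$ containing $i$. We write $\rho\le\pi$ if $\rho$ refines $\pi$, and $\pi|_T$ for the partition induced on $T\subseteq[m]$. Let $\mathcal I_m=\{I\subseteq[m]\mid |I|\ne1\}$. For $I\in\mathcal I_m$, the partition $\pi_I$ merges the elements of $I$ and leaves all others as singletons. These $2^m-m$ partitions are distinct, and $\pi_\emptyset$ is the finest partition.

## 3 Main results

A *DC system* is a list $\Sigma=(f_i,g_i)_{i\in[m]}$ of pairs of convex functions whose feasible set

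$$
S=\{x\mid h_i(x)\le0\ \forall i\in[m]\},\qquad h_i=f_i-g_i,
$$

is non-empty. Put $Y=\bigcup_{\hat x\in S}\prod_{j=1}^m\partial g_j(\hat x)$. For $y\in Y$ arising at $\hat x\in S$, and for $\pi\in\Pi_m$, define

$$
r_j(x)=g_j(x)-\langle x,y_j\rangle+g_j^*(y_j)=g_j(x)-g_j(\hat x)-\langle x-\hat x,y_j\rangle,
$$

$$
\varphi_i^\pi=h_i+\sum_{j\in\pi(i)}r_j,\qquad C^\pi=\{x\mid\varphi_i^\pi(x)\le0\ \forall i\in[m]\}.
$$

The dependence on $y$ is suppressed. Each $\varphi_i^\pi$ is convex, since $h_i+r_i$ differs from $f_i$ by an affine function. Merging a block $B$ as in (1) and linearizing the subtracted function gives the inequality $\max_{i\in B}\varphi_i^\pi\le0$. Since $r_j\ge0=r_j(\hat x)$, we have $\hat x\in C^\pi\subseteq S$, and

$$
\rho\le\pi\ \Longrightarrow\ \varphi_i^\rho\le\varphi_i^\pi,\quad\text{with equality if }\rho(i)=\pi(i). \tag{4}
$$

We call $\pi$ *qualified* if $\{\varphi_i^\pi\le0,\ i\in[m]\}$ has FM for every $y\in Y$. The family of unqualified partitions is denoted by $\mathcal U(\Sigma)$. By the sum rule,

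$$
\operatorname{epi}(\varphi_i^\pi)^*=\operatorname{epi}f_i^*+\sum_{j\in\pi(i)\setminus\{i\}}\operatorname{epi}g_j^*-\sum_{j\in\pi(i)}\big(y_j,g_j^*(y_j)\big).
$$

Thus $\pi_I$ is qualified exactly when assumption (10) of [4] holds for $I$. With $D_0=\bigcup_{x\in S}\partial g_0(x)$, and with $\operatorname{Val}(\mathrm P)$ the infimum of (P), the unified theorem of that paper reads as follows.

**Theorem 3** (Harada, Kuroiwa [4, Theorem 4]) *If $\pi=\pi_I$ is qualified, then*

$$
\operatorname{Val}(\mathrm P)=\inf_{(y_0,y)\in D_0\times Y}\ \max_{\lambda\ge0}\ \inf_{x\in\mathbb R^n}\Big\{f_0(x)-\langle x,y_0\rangle+g_0^*(y_0)+\sum_{i=1}^m\lambda_i\varphi_i^\pi(x)\Big\}. \tag{5}
$$

Formula (5) holds for every qualified partition. Indeed, by FM the inner max-inf equals the infimum over $C^\pi$ of the linearized objective. This is always at least $\operatorname{Val}(\mathrm P)$, and it is at most $f_0(\hat x)-g_0(\hat x)$ when $y_0$ and $y$ both arise at $\hat x$.

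We call a DC system *elementary* if each $g_i$ is polyhedral and each $f_i$ is a maximum of finitely many functions $\alpha(x)+c(x_1-b)_+^2$, with $\alpha$ affine, $b\in\mathbb R$ and $c\in\{0,1\}$. Our main result is the following.

**Theorem 4** *Let $m,n\ge1$ and $\mathcal U\subseteq\Pi_m$. The following are equivalent.*

(i) *$\mathcal U=\mathcal U(\Sigma)$ for some DC system $\Sigma$ on $\mathbb R^n$.*

(ii) *Every $\pi\in\mathcal U$ has a set $\mathcal J$ of at most $n$ blocks such that*

$$
\{\rho\in\Pi_m\mid\rho\le\pi,\ \mathcal J\subseteq\rho\}\subseteq\mathcal U. \tag{6}
$$

(iii) *$\mathcal U=\mathcal U(\Sigma)$ for some elementary DC system $\Sigma$ on $\mathbb R^n$ with compact feasible set.*

**Corollary 1**

(a) *For every $\mathcal F\subseteq\mathcal I_m$ there is a DC system on $\mathbb R$ such that $\pi_I$ is unqualified exactly for $I\in\mathcal F$.*

(b) *Every $\pi\in\Pi_m$ is the only qualified partition of some DC system on $\mathbb R$.*

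(c) *All subsets of $\Pi_m$ occur as $\mathcal U(\Sigma)$ on $\mathbb R^n$ if and only if $m\le2n+1$.*

**Corollary 2** *For elementary DC systems on $\mathbb R$, given by listing the pieces of each function with integer coefficients, it is NP-hard to decide whether some $\pi_I$ is qualified. It is also NP-hard to decide whether some partition is qualified.*

When the $g_i$ are differentiable, the subset qualifications are no longer independent for $m\ge3$. The possible patterns are the same in every dimension.

**Theorem 5** *Let $m,n\ge1$ and $\mathcal F\subseteq\mathcal I_m$. The following are equivalent.*

(i) *There is a DC system on $\mathbb R^n$ with differentiable $g_1,\dots,g_m$ such that $\pi_I$ is unqualified exactly for $I\in\mathcal F$.*

(ii) *Every non-empty $I\in\mathcal F$ contains a two-element set $J$ such that $I'\in\mathcal F$ whenever $J\subseteq I'\subseteq I$.*

One more hypothesis removes the gain from merging altogether. It covers all systems in which the $f_i$ and $g_i$ are convex polynomials.

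**Theorem 6** *Suppose that each $g_i$ is differentiable and each $f_i$ is a maximum of finitely many real-analytic convex functions. If some partition is qualified, then $\pi_\emptyset$ is qualified.*

**Remark 1** These results concern the qualification, that is, strong duality with attainment for every linearized system and every convex objective. The numerical dual value behaves differently. If max is replaced by sup in (5), then by (4) the right-hand side is non-decreasing in $\pi$, and it never exceeds $\operatorname{Val}(\mathrm P)$.

The proofs use five lemmas. Lemma 3 is the central construction.

**Lemma 1** *Let $\{\varphi_i\le0\}$ be a finite convex system with non-empty compact solution set $C$. Let $\psi_i$ be convex functions that agree with $\varphi_i$ on a neighborhood of $C$. Then $\{\psi_i\le0\}$ has solution set $C$, and one system has FM if and only if the other does.*

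**Lemma 2** *Let $\Sigma^1,\dots,\Sigma^N$, $N\ge0$, be DC systems of $m$ inequalities on $\mathbb R^n$ with compact feasible sets. There is another such system $\Sigma$ with $\mathcal U(\Sigma)=\bigcup_a\mathcal U(\Sigma^a)$. If all $\Sigma^a$ are elementary, then $\Sigma$ can be chosen elementary. If all $g_i^a$ are differentiable, then $\Sigma$ can be chosen with differentiable $g_i$.*

**Lemma 3** *Let $\tau=\{B_1,\dots,B_p\}$ be a partition of a non-empty set $T\subseteq[m]$, and let $1\le k\le\min\{n,p\}$. There is an elementary DC system $\Sigma$ on $\mathbb R^n$ with compact feasible set such that*

$$
\mathcal U(\Sigma)=\{\pi\in\Pi_m\mid \pi|_T\le\tau\ \text{ and }\ B_1,\dots,B_k\in\pi|_T\}. \tag{7}
$$

**Lemma 4** *Let all $g_i$ be differentiable, and let $\rho_1,\dots,\rho_q$, $q\ge1$, be qualified refinements of $\pi$. If any two indices in a common block of $\pi$ lie in a common block of some $\rho_a$, then $\pi$ is qualified.*

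**Lemma 5** *For every $n\ge1$, each of the following families equals $\mathcal U(\Sigma)$ for some DC system on $\mathbb R^n$ with compact feasible set and differentiable $g_1,\dots,g_m$:*

(a) *$\{\pi\mid j\in\pi(i)\subseteq I\}$, for given $I\subseteq[m]$ and distinct $i,j\in I$;*

(b) *$\{\pi_\emptyset\}$.*

*Proof of Theorem 4* Clearly (iii) implies (i).

Assume (i) and let $\pi\in\mathcal U$. For some $y\in Y$, the system $\{\varphi_i^\pi\le0\}$ has an uncertified consequence $\alpha$. For $B\in\pi$ put $C_B=\{x\mid\varphi_i^\pi(x)\le0\ \forall i\in B\}$. These convex sets have a common point, but none in the convex set $\{\alpha>0\}$. Helly's theorem therefore gives $\mathcal J\subseteq\pi$ with $|\mathcal J|\le n$ and $\alpha\le0$ on $\bigcap_{B\in\mathcal J}C_B$.

Let $\rho\le\pi$ and $\mathcal J\subseteq\rho$, and keep the same $y$. By the equality case of (4), $C^\rho\subseteq\bigcap_{B\in\mathcal J}C_B$. Hence $\alpha$ is a consequence of $\{\varphi_i^\rho\le0\}$. By the inequality in (4), multipliers certifying $\alpha$ for $\rho$ would certify it for $\pi$. Thus $\rho\in\mathcal U$, which proves (ii).

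Assume (ii). For each $\pi\in\mathcal U$ choose $\mathcal J$ as in (6). Enlarging $\mathcal J$ preserves (6), so we may assume $1\le|\mathcal J|\le n$. The left-hand side of (6) contains $\pi$, so $\mathcal U$ is the union of these left-hand sides. Lemma 3, with $T=[m]$, $\tau=\pi$ and $\{B_1,\dots,B_k\}=\mathcal J$, realizes each of them. Lemma 2 realizes their union, and (iii) follows. □

*Proof of Corollary 1* If $\mathcal J$ contains all non-singleton blocks of $\pi$, then the left-hand side of (6) is $\{\pi\}$. Each $\pi_I$ has at most one such block, which gives (a). If $m\le2n+1$, then every partition has at most $n$ such blocks, which gives the sufficiency in (c). If $m\ge2n+2$, take $\pi$ with $n+1$ non-singleton blocks. Then $\mathcal U=\{\pi\}$ violates (ii), because a block outside $\mathcal J$ can always be split.

For (b), let $\mathcal U=\Pi_m\setminus\{\pi\}$. Each $\pi'\ne\pi$ has a block $B\notin\pi$, and $\mathcal J=\{B\}$ satisfies (6) for $\pi'$. □

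*Proof of Corollary 2* We reduce from 3-SAT [12]. Take a formula with variables $1,\dots,m-1$ and $N$ clauses, each involving three distinct variables. A partition $\pi\in\Pi_m$ defines the assignment in which $j$ is true if and only if $j\in\pi(m)$. Every assignment arises from some $\pi_I$.

For a given clause, let $T$ consist of $m$ and the variables of the clause. Let $B_1$ consist of $m$ and the negated variables, and let $B_2=T\setminus B_1$, omitted if empty. Apply Lemma 3 with $n=k=1$. The unqualified partitions are those with $\pi(m)\cap T=B_1$, that is, those whose assignment falsifies the clause. Combine the $N$ systems by Lemma 2. A partition is now qualified exactly when its assignment satisfies the formula.

It remains to bound the size of the constructions in the Appendix. In Lemma 3 we have $p\le2$, so all coefficients are integers bounded by a polynomial in $m$. The feasible sets lie in $[0,W_1+4]$, where $W_1\le4(m+1)$. In Lemma 2 we can therefore take $R$ to be a fixed integer polynomial in $m$. All functions involved are polynomially bounded on $[-4RN,4RN]$, so we can take $K$ to be a fixed integer polynomial in $m$ and $N$. Each resulting function has $O(N)$ pieces, and the reduction takes polynomial time. □

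*Proof of Theorem 5* Assume (i), and suppose that a non-empty $I\in\mathcal F$ violates (ii). Then every pair in $I$ lies in some $I'\subseteq I$ with $\pi_{I'}$ qualified. Lemma 4 shows that $\pi_I$ is qualified, a contradiction.

Assume (ii). For each non-empty $I\in\mathcal F$, with its pair $J=\{i,j\}$, take the system of Lemma 5(a). In that system, $\pi_{I'}$ is unqualified exactly when $J\subseteq I'\subseteq I$. If $\emptyset\in\mathcal F$, take also the system of Lemma 5(b). Lemma 2 gives (i). □

*Proof of Theorem 6* Let $\pi$ be qualified. Fix $\hat x\in S$ and $y_j=\nabla g_j(\hat x)$. Put $u_i=\varphi_i^{\pi_\emptyset}$ and $C=C^{\pi_\emptyset}$, and let $V$ be the affine hull of $C$.

First let $\beta$ be an affine function that vanishes on $V$. Since $C^\pi\subseteq V$, we have $\beta\le\sum_i\lambda_i\varphi_i^\pi$ for some $\lambda_i\ge0$. Now $r_j(x)=o(|x-\hat x|)$, so the convex function $\psi=\sum_i\lambda_iu_i-\beta$ satisfies $\psi(x)\ge-o(|x-\hat x|)$. Also $\psi(\hat x)\le0$. For every $x$ and $0<t\le1$, convexity gives

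$$
\psi(x)\ge t^{-1}\psi(\hat x+t(x-\hat x)).
$$

Letting $t\downarrow0$ yields $\psi\ge0$. Hence $\beta$ is certified by $\{u_i\le0\}$. The same holds for every affine function that is non-positive on $V$, since such a function is constant on $V$.

Each $u_i$ is a finite maximum of analytic convex pieces. A piece that vanishes on $C$ vanishes on $V$, because $C$ has interior points relative to $V$. Let $p_l$ be the remaining pieces, so that $C=\{x\in V\mid p_l(x)\le0\ \forall l\}$. Each $p_l$ is negative at some point of $C$, and all are negative at the average of these points.

By Theorem 2 with $q=1$ and $C_1=V$, every consequence of $\{u_i\le0\}$ is bounded above by some $\sum_l\mu_lp_l+\alpha_1$ with $\mu_l\ge0$ and $\alpha_1\le0$ on $V$. Each $p_l$ is bounded above by some $u_i$, and $\alpha_1$ is certified. Thus every consequence is certified. □

We close with three examples. The first shows the mechanism behind Lemma 3.

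**Example 1** On $\mathbb R$, let

$$
f_1=(x-2)_+^2-x,\quad f_2=f_3=-10,\qquad g_1=0,\quad g_2=x_+,\quad g_3=(x-1)_+.
$$

Then $S=[0,4]$. If $\hat x>0$, then $\min\{\hat x,1\}$ is a Slater point for every partition. If $\hat x=0$, then $1$ is a Slater point unless $y_2=0$ and $2\in\pi(1)$.

Consider this remaining case. For $I=\{1,2\}$ we get $\varphi_1^{\pi_I}=(-x)_++(x-2)_+^2$, and (3) holds. For $I=\{1,2,3\}$, the additional term $(x-1)_+$ cuts the solution set down to $[0,1]$, near which the system is polyhedral. Hence $\pi_{\{1,2\}}$ is the only unqualified partition.

The second example shows the role of the dimension.

**Example 2** Let $m=4$ and $\pi=\{\{1,2\},\{3,4\}\}$. On $\mathbb R$, Theorem 4 shows that $\pi$ is qualified whenever $\pi_{\{1,2\}}$ and $\pi_{\{3,4\}}$ are. On $\mathbb R^2$, take

$$
f_1=x_2-x_1+(x_1-2)_+^2,\qquad f_3=-x_2-x_1+(x_1-2)_+^2,
$$

together with $f_2=f_4=-1$, $g_1=g_3=0$ and $g_2=g_4=(x_1)_+$. For every $y\in Y$, the points $(1,-\frac12)$ and $(1,\frac12)$ are Slater points for $\pi_{\{1,2\}}$ and $\pi_{\{3,4\}}$, respectively. For $\pi$ and $y=0$, the solution set is $[0,2]\times\{0\}$ and (3) holds. So the implication fails in the plane.

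By Lemma 5(b), the hypothesis on the $f_i$ in Theorem 6 cannot be dropped. The last example shows the same for the hypothesis on the $g_i$.

**Example 3** On $\mathbb R$, let $f_1=x^2$, $g_1=|x|$ and $f_2=g_2=0$. Here $Y=[-1,1]\times\{0\}$. For $y_1=0$, the unmerged system $\{x^2\le0,\ 0\le0\}$ does not have FM. The merged system is $\{x^2-y_1x\le0,\ |x|-y_1x\le0\}$. If $|y_1|<1$, its solution set is determined by the second inequality, which is polyhedral. If $|y_1|=1$, it is determined by the first, which has a Slater point. Hence $\pi_{\{1,2\}}$ is qualified.

## 4 Conclusions

For real-valued DC systems on $\mathbb R^n$, condition (6) accounts for every logical relation among the qualifications obtained by merging the blocks of a partition. The $2^m-m$ assumptions of Harada and Kuroiwa can hold in any prescribed pattern, and it is NP-hard to tell whether one of them holds. For $m\ge4$, general partitions cover strictly more systems, and no partition is redundant.

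Regularity of the data limits this freedom. With differentiable $g_i$, the subset patterns are exactly those of Theorem 5. If the $f_i$ are also finite maxima of analytic convex functions, then every system qualified after merging was already qualified before it.

## Appendix

*Proof of Lemma 1* Every point of $C$ solves the second system. If some $x\notin C$ solved it too, then so would the segment from a point of $C$ to $x$. This segment contains points outside $C$ at which the two systems agree, a contradiction. So the solution sets coincide.

Suppose that the first system has FM, and let $\alpha$ be a consequence. After increasing $\alpha$ by a constant, we may assume that $\alpha(\bar x)=0$ for some $\bar x\in C$. Choose $\lambda_i\ge0$ with $\sum_i\lambda_i\varphi_i-\alpha\ge0$. This function vanishes at $\bar x$. Hence the convex function $\sum_i\lambda_i\psi_i-\alpha$ has a local minimum with value $0$ at $\bar x$, and so it is non-negative everywhere. The converse follows by symmetry. □

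*Proof of Lemma 2* If $N=0$, take $f_i=\|x\|_\infty-1$ and $g_i=0$. Let $N\ge1$, and let $S^a$ be the feasible set of $\Sigma^a$. Choose $R>0$ such that $\|x\|_\infty-R+1<h_1^a(x)$ on $S^a$ for every $a$. Replace $f_1^a$ by

$$
\max\{f_1^a,\ g_1^a+\|\cdot\|_\infty-R+1\}.
$$

This changes neither $S^a$ nor the data near $S^a$. By Lemma 1, it does not change $\mathcal U(\Sigma^a)$. After the replacement,

$$
h_1^a(x)\le1\ \Longrightarrow\ x\in Q:=[-R,R]^n. \tag{8}
$$

Put $p_a=3Ra\,e$ and $\ell_a(x)=K(2\langle p_a,x\rangle-|p_a|^2)$ with $K>0$, and define

$$
F_i^a=f_i^a(\cdot-p_a)+\ell_a,\qquad G_i^a=g_i^a(\cdot-p_a)+\ell_a.
$$

For $b\ne a$ and $x\in p_a+Q$ we have $\ell_a(x)-\ell_b(x)=K(|x-p_b|^2-|x-p_a|^2)\ge3KR^2$. Choose $K$ so large that $F_i^a>F_i^b+2$ and $G_i^a>G_i^b+2$ on $p_a+Q$, for all $i$ and all $b\ne a$.

Let $\mu(t)=\max_at_a$ on $\mathbb R^N$. In the differentiable case, use instead the standard regularized maximum [13], obtained by convolving this function with a smooth even probability density supported in $[-1,1]^N$. In both cases $\mu$ is convex and non-decreasing in each variable. Also $\mu(t)\le\max_at_a+1$, and $\mu(t)=t_a$ whenever $t_a\ge t_b+2$ for all $b\ne a$. Define

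$$
f_i=\max_aF_i^a,\qquad g_i=\mu(G_i^1,\dots,G_i^N).
$$

These functions are convex and of the required class. They equal $F_i^a$ and $G_i^a$ on a neighborhood of $p_a+Q$.

If $x$ is feasible and $a$ maximizes $G_1^a(x)$, then $F_1^a(x)\le f_1(x)\le g_1(x)\le G_1^a(x)+1$. By (8), $x\in p_a+Q$. It follows that $S=\bigcup_a(p_a+S^a)$.

For $\hat x\in S^a$ we have $\partial g_j(p_a+\hat x)=\partial g_j^a(\hat x)+2Kp_a$. Under this correspondence of subgradients, $\ell_a$ cancels from every $h_i$ and every $r_j$. Hence, near $p_a+S^a$, the functions $\varphi_i^\pi$ of $\Sigma$ agree with the translates of those of $\Sigma^a$. The translated system has a non-empty compact solution set contained in $p_a+S^a$. By Lemma 1, $\pi$ is qualified for $\Sigma$ exactly when it is qualified for every $\Sigma^a$. □

*Proof of Lemma 3*

*Step 1: the system.* Write $s=x_1$ and

$$
z=(z_1,\dots,z_n),\qquad z_1=-(x_2+\dots+x_k),\qquad z_t=x_t\quad(2\le t\le n).
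$$

For fixed $s$, the vector $(z_1,\dots,z_k)$ ranges over all vectors with sum zero. If $k=1$, then $z_1=0$.

Let $M=m+1$. Put $w_j=M^t$ for $j\in B_t$, and $w_j=0$ for $j\notin T$. Let $W_t=|B_t|M^t$ and $A=B_1\cup\dots\cup B_k$. For each $t\le k$, choose a *leader* $i_t\in B_t$. Define

$$
g_j=\begin{cases}w_js_+,& j\in A,\\ w_j(s-1)_+,& j\notin A,\end{cases}
$$

$$
h_i=\begin{cases}\max\{z_t+(s-2)_+^2,\ \|z\|_\infty-1\}-W_ts,& i=i_t,\ t\le k,\\ -1-W_t,& i\in B_t,\ t>k,\\ -1-2\sum_jw_j,&\text{otherwise},\end{cases}
$$

and put $f_i=g_i+h_i$. This system is elementary, and $0\in S$. Adding the constraints of the leaders gives $k(s-2)_+^2\le(W_1+\dots+W_k)s$ on $S$. Thus $s$ is non-negative and bounded on $S$. Also $\|z\|_\infty\le1+W_1s$ on $S$, so $S$ is compact.

*Step 2: the partitions listed in (7) are unqualified.* Let $\pi$ be one of them. Take $\hat x=0$ and $y=0$, so that $r_j=g_j$. Then

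$$
\varphi_{i_t}^\pi=\max\{z_t+(s-2)_+^2,\ \|z\|_\infty-1\}+W_t(-s)_+.
$$

Summing over $t\le k$ shows that $s\le2$ on $C^\pi$. Moreover $\varphi_{i_t}^\pi((2+\varepsilon)e)=\varepsilon^2$ for $\varepsilon>0$. Every other $\varphi_i^\pi$ is at most $-1$ at $2e$. For $i\in B_t$ with $t>k$, this follows from $\pi(i)\cap T\subseteq B_t$. For the remaining indices it follows from $g_j(2e)\le2w_j$. Hence (3) holds.

*Step 3: what failure of FM implies.* Now let $\pi$ be arbitrary, and suppose that FM fails for some $y$ arising at $\hat x\in S$. Each $r_j$ depends only on $s$. If $\hat x_1>0$, then all $r_j$ vanish at $\min\{\hat x_1,1\}e$, because all $g_j$ are affine for $s\ge1$. All $h_i$ are negative at this point, so it would be a Slater point.

Therefore $\hat x_1=0$. For $s\ge0$ we then have $r_j=v_js$ with some $v_j\in[0,w_j]$ if $j\in A$, and $r_j=g_j$ if $j\notin A$. In particular $0\in C^\pi$. For $t\le k$ put

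$$
V_t=\sum_{j\in\pi(i_t)\cap A}v_j,\qquad P_t=\sum_{j\in\pi(i_t)\setminus A}w_j.
$$

On $\{0\le s\le2\}$ we have $\varphi_{i_t}^\pi=\max\{a_t,b_t\}$, where

$$
a_t=z_t+(V_t-W_t)s+P_t(s-1)_+,\qquad b_t=\|z\|_\infty-1+(V_t-W_t)s+P_t(s-1)_+.
$$

On $\{s<2\}$ the system agrees with a polyhedral convex system. By Lemma 1, $C^\pi$ cannot be contained in $\{s<2\}$. Since $C^\pi$ is convex and contains $0$, it contains a point $\bar x$ with $\bar x_1=2$. Let $\bar z$ be the value of $z$ at $\bar x$.

The functions $b_t$, and the $\varphi_i^\pi$ with $i$ not a leader, are convex, negative at $0$ and non-positive at $\bar x$. So they are negative at $\bar x/2$. Likewise $a_t(\bar x/2)\le0$ for all $t\le k$. Suppose that one of these last inequalities is strict. Starting from $\bar x/2$, raise that $z_t$ by $(k-1)\varepsilon$ and lower each other $z_u$, $u\le k$, by $\varepsilon$. For small $\varepsilon>0$ this gives a Slater point, which is impossible.

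Thus $a_t(\bar x/2)=0$ for all $t\le k$, that is, $\bar z_t=2(W_t-V_t)$. It follows that $P_t=a_t(\bar x)\le0$, and so

$$
\pi(i_t)\cap T\subseteq A\qquad(t\le k). \tag{9}
$$

Since $\bar z_1+\dots+\bar z_k=0$, we have $V_u\ge W_u$ for some $u\le k$. Then $b_u(\bar x)\le0$ gives $\|\bar z\|_\infty\le1$. Hence

$$
|V_t-W_t|\le\tfrac12\qquad(t\le k). \tag{10}
$$

*Step 4: recovering the blocks.* If $t<u$, then $W_u-W_t\ge M^{t+1}-mM^t\ge2$. By (10), the numbers $V_1,\dots,V_k$ are distinct, so the leaders lie in distinct blocks of $\pi$.

We show $B_t\subseteq\pi(i_t)$ by downward induction on $t\le k$. If this holds for the larger indices, then $\pi(i_t)\cap A\subseteq B_1\cup\dots\cup B_t$. If $\pi(i_t)$ missed an element of $B_t$, we would have

$$
V_t\le W_t-M^t+mM^{t-1}\le W_t-1,
$$

contrary to (10). This completes the induction. Together with (9), it shows that $\pi(i_t)\cap T=B_t$ for every $t\le k$.

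Finally, suppose that $i\in B_t$ and $j\in B_u$ lie in one block of $\pi$, where $k<t<u$. Then

$$
\varphi_i^\pi(\bar x)\ge-1-W_t+w_i+w_j\ge-1-mM^t+M^t+M^{t+1}>0,
$$

which contradicts $\bar x\in C^\pi$. Thus $\pi|_T\le\tau$, and (7) is proved. □

*Proof of Lemma 4* Fix $\hat x\in S$ and $y_j=\nabla g_j(\hat x)$. Since $r_j(\hat x)=0$ and $\nabla r_j(\hat x)=0$, every $\varphi_i^\rho$ has the same value and directional derivatives at $\hat x$ as $h_i$. In particular $h_i'(\hat x;\cdot)$ is sublinear. Put

$$
L=\{d\mid h_i'(\hat x;d)\le0\ \text{ whenever }h_i(\hat x)=0\}.
$$

We claim that $L=\operatorname{cl}\operatorname{cone}(C^{\rho_a}-\hat x)$ for each $a$. The inclusion $\supseteq$ follows from convexity. If $\langle v,\cdot-\hat x\rangle\le0$ on $C^{\rho_a}$, then FM gives $\langle v,\cdot-\hat x\rangle\le\sum_i\lambda_i\varphi_i^{\rho_a}$ with $\lambda_i\ge0$. Evaluation at $\hat x$ shows that $\lambda_i=0$ whenever $h_i(\hat x)<0$. Taking directional derivatives gives $\langle v,d\rangle\le0$ for all $d\in L$. The claim follows from the bipolar theorem.

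Choose $d\in\operatorname{ri}L$. For each $a$, the claim gives

$$
\operatorname{ri}L=\{t(x-\hat x)\mid t>0,\ x\in\operatorname{ri}C^{\rho_a}\};
$$

see [10, Section 6]. Since $\hat x\in C^{\rho_a}$, it follows that $\hat x+\varepsilon d\in\bigcap_a\operatorname{ri}C^{\rho_a}$ for all small $\varepsilon>0$. Put $D=\bigcap_aC^{\rho_a}$ and $E=\{i\mid h_i(\hat x)=h_i'(\hat x;d)=0\}$. For $i\notin E$ and small $\varepsilon>0$ we have $\varphi_i^\pi(\hat x+\varepsilon d)<0$.

Let $i\in E$ and $u_i=h_i+r_i$. The convex function $h_i'(\hat x;\cdot)$ attains its maximum $0$ over $L$ at the relative interior point $d$, so it vanishes on $L$. By convexity, $u_i\ge0$ on $\hat x+L\supseteq D$. On $D$ we also have $u_i\le0$. By hypothesis, $u_i+r_j\le0$ on $D$ for each $j\in\pi(i)\setminus\{i\}$. Hence $u_i$ and these $r_j$ vanish on $D$, and so does $\varphi_i^\pi$. Since $C^\pi\subseteq D$ by (4), we obtain

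$$
C^\pi=\{x\in D\mid\varphi_i^\pi(x)\le0\ \forall i\notin E\}.
$$

By Theorem 2, each consequence $\alpha$ of $\{\varphi_i^\pi\le0\}$ satisfies $\alpha\le\sum_{i\notin E}\mu_i\varphi_i^\pi+\sum_a\alpha_a$, where $\mu_i\ge0$ and $\alpha_a\le0$ on $C^{\rho_a}$. Each $\alpha_a$ is certified for $\rho_a$, and hence for $\pi$ by (4). So $\alpha$ is certified. □

*Proof of Lemma 5* For (a), take

$$
g_i=|x|^2,\qquad g_j=(|x|-2)_+^2,\qquad g_l=0\quad(l\ne i,j),
$$

$$
f_i=2(|x|^2-9)_+,\qquad f_l=-10\quad(l\in I\setminus\{i\}),\qquad f_l=-1\quad(l\notin I).
$$

For (b), put $i=1$ and take

$$
g_i=|x|^2,\qquad f_i=2(|x|-2)_+^2,\qquad g_l=(|x|-1)_+^2,\quad f_l=-\tfrac12\quad(l\ne i).
$$

In both systems, $h_l<0$ everywhere for $l\ne i$, and $S$ is a closed ball centered at $0$. If $\hat x\in S\setminus\{0\}$, then $h_i(\hat x)<0$ or $h_i'(\hat x;-\hat x)<0$. In either case $(1-\varepsilon)\hat x$ is a Slater point for every partition when $\varepsilon>0$ is small.

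It remains to consider $\hat x=0$, where $\varphi_l^\pi=f_l+\sum_{l'\in\pi(l)\setminus\{l\}}g_{l'}$. Here $\varphi_l^\pi(0)<0$ for $l\ne i$. Consequently FM holds whenever $\varphi_i^\pi$ vanishes near $C^\pi$: by Lemma 1 we may replace $\varphi_i^\pi$ by zero, and the other inequalities have the Slater point $0$.

(a) There are three cases.

- If $\pi(i)$ contains some $l\notin I$, then $\varphi_l^\pi\ge|x|^2-1$. So $\varphi_i^\pi$ vanishes near $C^\pi$, and FM holds.
- If $j\notin\pi(i)$, then $\varphi_i^\pi=2(|x|^2-9)_+$. Replacing it by its minorant $2(|x|^2-9)$ preserves the solution set and makes $0$ a Slater point. Multipliers for the new system also work for the old one, so FM holds.
- If $j\in\pi(i)\subseteq I$, then $\varphi_i^\pi\ge(|x|-2)_+^2$, with equality for $|x|\le3$. All other $\varphi_l^\pi$ are negative at $2e$. Thus (3) holds and FM fails.

(b) For $\pi=\pi_\emptyset$, condition (3) holds. If $\pi(i)$ contains some $l\ne i$, then $\varphi_l^\pi\ge|x|^2-\frac12$. So $C^\pi\subseteq\{|x|<1\}$, where $\varphi_i^\pi$ vanishes. If $\pi(i)=\{i\}$ and $\pi\ne\pi_\emptyset$, then $\varphi_l^\pi\ge(|x|-1)_+^2-\frac12$ for some $l$. So $C^\pi\subseteq\{|x|<2\}$, where $\varphi_i^\pi=f_i$ vanishes. In both cases FM holds. □
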